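\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{Learning linear structural equation models:
a short proof of the Ghoshal--Honorio guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a linear structural equation model (SEM) from observational data is
a basic task in causal inference. Ghoshal and Honorio proposed to do it by
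repeatedly deleting the vertex with the smallest diagonal entry in an estimated
precision matrix and repairing the estimate locally. We give a short proof of
their population and finite sample theorems. It consists of one matrix identity,
one inequality for a linear program, and one induction. The only results it
quotes are two standard concentration inequalities. For $p$ variables of maximum
degree $d$, we obtain their sample sizes
$O(\frac{d^8}{\varepsilon^2}\log\frac{p}{\sqrt\delta})$ for sub-Gaussian noise and
$O(\frac{d^8}{\varepsilon^2}(\frac{p^2}{\delta})^{1/m})$ for noise with $4m$ moments.
The proof needs half of their identifiability gap and omits one of their hypotheses.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The covariance matrix of a linear SEM does not in general determine its directed
acyclic graph (DAG). Ghoshal and Honorio \cite{GH} found a condition under which
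it does, and which allows unequal, unknown noise variances. They also gave a
polynomial time algorithm that can succeed with far fewer samples than variables.
Their main finite sample theorem says that the error does not grow over the $p$
rounds of this algorithm, although each round recomputes only part of the
estimate. Their proof goes through three propositions and four lemmas, one of
which is imported from the theory of the CLIME estimator \cite{CLL}. We show that
little of this is needed.

\paragraph{Our Contribution.}
We prove Theorems 1--5 of \cite{GH} under the same numbers. The main one is
Theorem~\ref{thm:main}. Its proof, with both supporting lemmas, takes about a page
and quotes nothing. It holds with gap $4M\lambda$ in place of $8M\lambda$, and
without the asymptotic hypothesis on the noise variances made in \cite{GH}. It
also identifies the edge set exactly.

The algorithm is that of \cite{GH}. Its repair step is written in two different
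ways there, and we analyze the version used in that paper's proofs.
Appendix~\ref{app:square} shows that the theorem is false for the other version.
Remark~\ref{rem:reading} explains this and lists the other corrections that the
printed statements need.

\paragraph{Our Techniques.}
We write the precision matrix of the remaining variables as a sum of rank-one
matrices, one for each structural equation. Deleting a terminal vertex deletes one
summand. The finite sample analysis then reduces to two observations:
\emph{every entry is accurate when it is written}, and \emph{an entry is rewritten
whenever its true value changes}. The first holds because the true column is
feasible for the linear program that produces the entry. The second holds because
the deleted summand involves only the deleted vertex and its parents.

This removes the off-diagonal formula for the precision matrix, the separate Schur
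complement lemma, and the case analysis of cancellations
\cite[Proposition 2, Lemmas 2 and 3]{GH}. It also removes the appeal to the CLIME
theorem and the comparison of each repaired column with a freshly computed CLIME
solution \cite[Lemmas 4 and 5]{GH}. That comparison asserts that the restricted
minimizer has $\ell_1$ norm at most that of the unrestricted one, whereas
restriction can only raise a minimum. We compare with the true column instead, and
one inequality then serves for both initialization and repair.

\section{Related Work}

Peters and B\"uhlmann \cite{PB} proved identifiability for Gaussian noise with equal
variances, and Loh and B\"uhlmann \cite{LB} for variances known up to scale. The
simplest proof we know for these cases is due to Chen, Drton and Wang \cite{CDW},
who order either conditional variances or precisions. Our proof of
Theorem~\ref{thm:pop} is close to their bottom-up argument, and the saving there is
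small. Their high-dimensional theorem concerns a subset search that is exponential
in the in-degree, and it does not give Theorem~\ref{thm:main}.

Later algorithms have better sample complexity under other hypotheses. Park et
al.\ \cite{Park} use the lasso under an incoherence condition. For Gaussian noise,
Gao, Tai and Aragam \cite{GTA} use subset search, and Shin et al.\ \cite{Shin} use
hold-out scores and a top-down identifiability condition. Yu and Honorio \cite{YH}
extend the deletion scheme to latent confounders. They quote the structural
propositions of \cite{GH} and re-estimate the whole matrix in each round. We know of
no analysis of the local repair other than the one in \cite{GH}.

Both of our lemmas have known antecedents. Lemma~\ref{lem:sum} is the outer-product
form of the Cholesky factorization, and it appears as an intermediate line in the
proof of Lemma 2 of \cite{GH}. Lemma~\ref{lem:lp} is the feasibility argument of
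Cai, Liu and Luo \cite{CLL}, familiar from the Dantzig selector \cite{CT}, applied
to one column with restricted support. Our contribution is to derive the whole
analysis from these two facts.

\section{Preliminaries}

Let $[p]=\{1,\dots,p\}$, and let $e_j$ be the $j$-th coordinate vector. For a vector
or matrix, $\supp$ is the set of nonzero positions and $|\cdot|_\infty$ is the
largest absolute entry. We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector and
for the largest column $\ell_1$ norm of a matrix.

A \emph{linear SEM} on a DAG $G$ with vertex set $[p]$ is a random vector satisfying
\[
X=BX+N .
\]
Here $B_{ij}\ne0$ exactly when $j$ lies in the parent set $\pi(i)$, and the $N_i$ are
independent and centered with variances $0<\sigma_i^2<\infty$. We write $B_{\max}$
and $B_{\min}$ for the largest and smallest absolute edge weight, and define
$\sigma_{\max}$ and $\sigma_{\min}$ likewise. Let $\Sigma=\E XX^\top$, and let
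$\Sigma^n$ be the average of $xx^\top$ over $n$ independent samples $x$ of $X$.

A set $R\subseteq[p]$ is \emph{ancestral} if it contains the parents of all its
members. These are the initial segments of topological orders, denoted
$\mathsf V[m,\tau]$ in \cite{GH}. A vertex of $R$ is \emph{terminal in $R$} if it has
no child in $R$. Every nonempty ancestral set has a terminal vertex, and deleting
that vertex leaves an ancestral set. For any $R$, let $\Omega^R$ be
$(\Sigma_{R,R})^{-1}$ padded with zeros to size $p\times p$. Put
\[
\Omega=\Omega^{[p]},\qquad M=\max_{R\text{ ancestral}}\|\Omega^R\|_1 .
\]
The algorithm also takes weights $D_1,\dots,D_p\in(0,1]$. When the variances are
unknown, all weights equal $1$. We carry them along so that
Section~\ref{sec:known} needs no further argument.

\section{Learning SEMs with unknown error variances}

We first treat the exact precision matrix and then its estimate. Proofs are in
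Appendix~\ref{app:proofs}.

\subsection{Identifiability}

\begin{assumption}[Identifiability condition]\label{ass:pop}
If $R$ is ancestral, $i$ is terminal in $R$, and $j\in R$ is not, then
$D_j\Omega^R_{jj}>D_i\Omega^R_{ii}$.
\end{assumption}

By \eqref{eq:diag} below, this is Assumption 1 of \cite{GH} when the weights equal $1$.
The next lemma contains all the algebra we need. Let $a_l^\top$ be row $l$ of $I-B$,
so that $a_l^\top X=N_l$ and $\supp a_l=\{l\}\cup\pi(l)$.

\begin{lemma}\label{lem:sum}
For every ancestral set $R$,
\begin{equation}\label{eq:sum}
\Omega^R=\sum_{l\in R}\frac{a_la_l^\top}{\sigma_l^2}.
\end{equation}
In particular, if $i$ is terminal in $R$, then
\begin{equation}\label{eq:terminal}
\Omega^Re_i=\frac{a_i}{\sigma_i^2},\qquad
\Omega^{R\setminus\{i\}}=\Omega^R-\frac{a_ia_i^\top}{\sigma_i^2}.
\end{equation}
\end{lemma}

Taking diagonal entries in \eqref{eq:sum} gives
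\begin{equation}\label{eq:diag}
\Omega^R_{jj}=\frac1{\sigma_j^2}+\sum_{l\in R}\frac{B_{lj}^2}{\sigma_l^2}
\qquad(j\in R).
\end{equation}
Algorithm~\ref{alg:main} is the procedure of \cite{GH}. Throughout the paper, ties
may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Deleting terminal vertices \cite{GH}}\label{alg:main}
\begin{algorithmic}[1]
\Require A symmetric matrix $\Oh$ and weights $D_1,\dots,D_p$.
\State $R\gets[p]$, $\Bh\gets0$.
\While{$R\neq\varnothing$}
  \State Choose $i\in R$ minimizing $D_i\Oh_{ii}$.
  \State $\Bh_{ij}\gets-\Oh_{ij}/\Oh_{ii}$ for all $j\in R\setminus\{i\}$.
  \State $\Oh\gets\Oh-(\Oh e_i)(\Oh e_i)^\top/\Oh_{ii}$.\label{line:update}
  \State $R\gets R\setminus\{i\}$.
\EndWhile
\State \Return $\Bh$ and the DAG $\Gh$ with an edge $j\to i$ whenever $\Bh_{ij}\ne0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pop}
Under Assumption~\ref{ass:pop}, Algorithm~\ref{alg:main} with input $\Omega$ returns
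$\Bh=B$ and $\Gh=G$. Hence $\Omega$ determines $(G,B)$ among SEMs satisfying the
assumption.
\end{theorem}

\subsection{Statistical guarantees for estimation}

\paragraph{Estimating and repairing the precision matrix.}
Fix $\lambda>0$. For $j\in S\subseteq R$, consider the linear program
\[
\LP(j,S,R):\qquad\text{minimize }\|w\|_1\quad\text{subject to}\quad
\supp w\subseteq S,\quad|(\Sigma^nw-e_j)_R|_\infty\le\lambda .
\]
The \emph{finite sample algorithm} starts from the CLIME estimate \cite{CLL}. That is,
it takes a solution $w^{(j)}$ of $\LP(j,[p],[p])$ for each $j$, and sets
$\Oh_{jk}=\Oh_{kj}$ to whichever of $w^{(j)}_k$ and $w^{(k)}_j$ is smaller in absolute
value. It then runs Algorithm~\ref{alg:main}, with Algorithm~\ref{alg:update} in place
of line~\ref{line:update}.

\begin{algorithm}[ht]
\caption{Local repair when $i$ is deleted from $R$ \cite{GH}}\label{alg:update}
\begin{algorithmic}[1]
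\State $P\gets\supp(\Oh e_i)\setminus\{i\}$.
\For{$j\in P$}
  \State $S_j\gets(\supp(\Oh e_j)\setminus\{i\})\cup P$.
  \State Let $w$ solve $\LP(j,S_j,R\setminus\{i\})$.
  \State Set $\Oh_{jk}$ and $\Oh_{kj}$ to $w_k$ for all $k\in S_j$.
\EndFor
\State Set row $i$ and column $i$ of $\Oh$ to zero.
\end{algorithmic}
\end{algorithm}

Earlier passes through the loop alter column $j$ only at positions in $P$. So $S_j$ is
the same as if it had been computed before the loop. The following lemma covers every
program that the algorithm solves.

\begin{lemma}\label{lem:lp}
Let $j\in S\subseteq R$, $\|\Omega^R\|_1\le M$ and
$\lambda\ge M|\Sigma^n-\Sigma|_\infty$. If $\supp(\Omega^Re_j)\subseteq S$, then
$\LP(j,S,R)$ is feasible and each solution $w$ satisfies
$|w-\Omega^Re_j|_\infty\le2M\lambda$.
\end{lemma}

\begin{assumption}[Finite sample identifiability condition]\label{ass:finite}
For every ancestral set $R$:
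\begin{enumerate}[(i)]
\item if $i$ is terminal in $R$ and $j\in R$ is not, then
      $D_j\Omega^R_{jj}-D_i\Omega^R_{ii}>4M\lambda$;
\item every nonzero entry of $\Omega^R$ exceeds $4M\lambda$ in absolute value.
\end{enumerate}
\end{assumption}

For unit weights this is implied by Assumption 2 of \cite{GH}, which has $8M\lambda$
in (i), the same (ii), and a third condition on the variances.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:finite} holds and
$\lambda\ge M|\Sigma^n-\Sigma|_\infty$. Then the output of the finite sample algorithm
satisfies
\begin{equation}\label{eq:main}
|\Bh_{ij}-B_{ij}|\le4M\lambda\,\sigma_i^2\,(1+|B_{ij}|)\qquad(i,j\in[p]).
\end{equation}
Moreover $\supp B\subseteq\supp\Bh$, so every topological order of $\Gh$ is one of $G$.
When $i$ is chosen, $\pi(i)=\{j\ne i:|\Oh_{ij}|>2M\lambda\}$.
\end{theorem}

Sample sizes follow by bounding $|\Sigma^n-\Sigma|_\infty$. Let $\varepsilon>0$ and
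$0<\delta<1$, and put
\[
s=\max_j\Sigma_{jj},\qquad L=4M(1+B_{\max})\sigma_{\max}^2 .
\]
A variable $Z$ is \emph{sub-Gaussian with parameter $\nu$} if
$\E e^{uZ}\le e^{u^2\nu^2/2}$ for all real $u$.

\begin{theorem}[Sub-Gaussian noise]\label{thm:subg}
Let each $N_i/\sigma_i$ be sub-Gaussian with parameter $\nu$, and let
$C_1=\sqrt{128}(1+4\nu^2)s$. Suppose that Assumption~\ref{ass:finite} holds and
\[
n\ge\frac{2(C_1ML)^2}{\varepsilon^2}\log\frac{2p}{\sqrt\delta},\qquad
MC_1\sqrt{\frac2n\log\frac{2p}{\sqrt\delta}}\le\lambda\le\frac\varepsilon L .
\]
Then, with probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:main}
hold and $|\Bh-B|_\infty\le\varepsilon$.
\end{theorem}

\begin{theorem}[Bounded moment noise]\label{thm:moment}
Let $m$ be a positive integer with $\E(N_i/\sigma_i)^{4m}\le K_m$ for all $i$, and let
$C_2=c_mK_m^{1/(2m)}s$, where $c_m$ depends only on $m$. The conclusion of
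Theorem~\ref{thm:subg} holds under Assumption~\ref{ass:finite} if
\[
n\ge\frac{(C_2ML)^2}{\varepsilon^2}\Big(\frac{p^2}\delta\Big)^{1/m},\qquad
\frac{MC_2}{\sqrt n}\Big(\frac{p^2}\delta\Big)^{1/(2m)}\le\lambda\le\frac\varepsilon L .
\]
\end{theorem}

In both theorems, the condition on $n$ says that the interval for $\lambda$ is nonempty.
If $G$ has maximum degree $d$, then \eqref{eq:sum} gives
\begin{equation}\label{eq:M}
M\le\max_j\sum_l\frac{|(a_l)_j|\,\|a_l\|_1}{\sigma_l^2}
 \le\frac{(1+dB_{\max})^2}{\sigma_{\min}^2}.
\end{equation}
Thus $(ML)^2=O(d^8)$. This yields the rates in the abstract, where, as in \cite{GH},
$s$, $B_{\max}$ and the noise parameters are treated as constants.

\begin{remark}[The statements printed in \cite{GH}]\label{rem:reading}
\leavevmode\normalfont
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:update} uses the program displayed in the proof of Lemma 5 of
\cite{GH}. The pseudocode there has the square program $\LP(j,S_j,S_j)$.
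Appendix~\ref{app:square} shows that the theorem fails for the square program, and that
our proof covers it once $M$ is enlarged.
\item The error bound in \cite{GH} is $cL\lambda$, and the calculation there supports
$c=1/(1-4M\lambda\sigma_{\max}^2)$. We obtain $c=1$. The printed bound on $c$ has a
stray factor $\sigma_{\min}^2$: rescaling $X$ would make it arbitrarily small while
leaving $\Bh$ and $L\lambda$ unchanged.
\item The upper bound on $\lambda$ in Theorems~\ref{thm:subg} and~\ref{thm:moment}
appears in the proofs in \cite{GH} but not in the statements. Recovering $G$ by
thresholding $\Bh$ at $\varepsilon$, as proposed there, requires $\varepsilon$ to be small
relative to the edge weights. Clearly $B_{\min}>2\varepsilon$ suffices. The rule in
Theorem~\ref{thm:main} needs no such condition.
\end{enumerate}
\end{remark}

\section{Learning SEMs with known error variances}\label{sec:known}

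Suppose that $\sigma_j^2=\alpha D_j$, where the $D_j$ are known and $\alpha>0$ is not.
Rescaling all the weights does not affect the algorithm, so we normalize them to lie in
$(0,1]$.

\begin{theorem}\label{thm:known}
With these weights, Algorithm~\ref{alg:main} with input $\Omega$ returns $(G,B)$.
Theorems~\ref{thm:main}--\ref{thm:moment} hold with Assumption~\ref{ass:finite}(i)
replaced by
\[
\sum_{l\in R}\frac{\sigma_j^2}{\sigma_l^2}B_{lj}^2>4\alpha M\lambda
\qquad\text{for all ancestral $R$ and all non-terminal $j\in R$.}
\]
\end{theorem}

Assumption 3(i) of \cite{GH} is this condition with $8$ in place of $4$. A normalization
of the weights must be understood there too, since otherwise $\alpha$ could be made
arbitrarily small.

\section{Computational complexity}

By \eqref{eq:sum}, column $j$ of $\Omega^R$, for ancestral $R$, is supported on $j$, its
neighbors, and the parents of its children. These are at most $d^2+1$ vertices. By
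\eqref{eq:terminal}, a population round changes at most $(d+1)^2$ entries and never
increases a diagonal entry. With sparse storage and a Fibonacci heap \cite{FT} for the
diagonal, Algorithm~\ref{alg:main} therefore takes $O(p(d^2+\log p))$ operations.

The finite sample algorithm solves $O(p^2)$ programs of size $O(p)$. Suppose that before
each round we also erase the entries of absolute value at most $2M\lambda$. By
\eqref{eq:support} below, these are exactly the entries whose true value is zero, so the
proof is unaffected. Now $P=\pi(i)$ and $|S_j|\le d^2$, so the repairs solve one program
per edge, with $O(d^2)$ variables and $O(p)$ constraints.

A program with $v$ variables and $k$ constraints can be solved in randomized time
$\Ot(kv+v^3)$, with logarithmic dependence on the accuracy \cite{BLSS}. At this cost the
dense algorithm takes $\Ot(p^5)$ operations. The sparse repairs take
$\Ot(p^2d^3+pd^7)$, which is within the bound $\Ot(p^3+pd^7)$ of \cite{GH}. The initial
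CLIME computation is unchanged, and we do not reanalyze it. As in \cite{GH}, the theorems
refer to exact solutions of the programs.

\appendix
\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The matrix $A=(I-B)_{R,R}$ is unit triangular in a topological order. Since $R$ is
ancestral, its rows padded with zeros are the $a_l^\top$ with $l\in R$, and $AX_R=N_R$.
Hence $A\Sigma_{R,R}A^\top=\Diag(\sigma_l^2)$, so
$(\Sigma_{R,R})^{-1}=A^\top\Diag(\sigma_l^{-2})A$. This is \eqref{eq:sum}. If $i$ is
terminal in $R$, then $(a_i)_i=1$, $(a_l)_i=0$ for the other $l\in R$, and
$R\setminus\{i\}$ is ancestral. This gives \eqref{eq:terminal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Suppose that a round starts with $R$ ancestral and $\Oh=\Omega^R$, as the first one does.
By Assumption~\ref{ass:pop}, the chosen vertex $i$ is terminal in $R$. By
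\eqref{eq:terminal}, $\Oh e_i=a_i/\sigma_i^2$. So the round records row $i$ of $B$ and
subtracts $a_ia_i^\top/\sigma_i^2$, which leaves $\Omega^{R\setminus\{i\}}$. The claim
follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Every $v$ with $\|v\|_1\le M$ satisfies $|(\Sigma^n-\Sigma)v|_\infty\le\lambda$. Apply
this first to $\omega=\Omega^Re_j$. Since $(\Sigma\omega-e_j)_R=0$, it shows that
$\omega$ is feasible. Hence $\|w\|_1\le\|\omega\|_1\le M$, and applying it to $w$ gives
$|(\Sigma w-e_j)_R|_\infty\le2\lambda$. As $w$ is supported in $R$ and $\Omega^R$ is
symmetric,
\[
|w-\omega|_\infty=|\Omega^R(\Sigma w-e_j)|_\infty\le2M\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=2M\lambda$. By construction, $\Oh$ is symmetric and vanishes outside
$R\times R$ at the start of each round. We show by induction that at the start of each
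round
\begin{equation}\label{eq:invariant}
R\text{ is ancestral}\qquad\text{and}\qquad|\Oh-\Omega^R|_\infty\le\rho .
\end{equation}
For the first round, Lemma~\ref{lem:lp} puts both candidates for $\Oh_{jk}$ within $\rho$
of $\Omega_{jk}$. Now assume \eqref{eq:invariant}. Nonzero entries of $\Omega^R$ exceed
$2\rho$ in absolute value by Assumption~\ref{ass:finite}(ii), so
\begin{equation}\label{eq:support}
\Omega^R_{jk}\ne0\iff|\Oh_{jk}|>\rho .
\end{equation}

\emph{The chosen vertex.} Each score $D_j\Oh_{jj}$ is within $\rho$ of
$D_j\Omega^R_{jj}$, and the gap in Assumption~\ref{ass:finite}(i) exceeds $2\rho$. So the
chosen vertex $i$ is terminal in $R$, and $R'=R\setminus\{i\}$ is ancestral.

\emph{Its row.} By \eqref{eq:terminal} and \eqref{eq:support}, we have
$\pi(i)=\{j\neq i:|\Oh_{ij}|>\rho\}\subseteq P$. Also
$\Omega^R_{ii}=\sigma_i^{-2}>2\rho$, so $\Oh_{ii}>\sigma_i^{-2}/2$. In particular
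$\Bh_{ij}\ne0$ for $j\in\pi(i)$. For $j\in R'$, \eqref{eq:terminal} gives
$\Omega^R_{ij}+B_{ij}\Omega^R_{ii}=0$, whence
\[
|\Bh_{ij}-B_{ij}|=\frac{|\Oh_{ij}+B_{ij}\Oh_{ii}|}{\Oh_{ii}}
\le2\rho\,\sigma_i^2(1+|B_{ij}|).
\]
For $j\notin R'$, both $\Bh_{ij}$ and $B_{ij}$ are zero. This proves all claims about
row $i$.

\emph{The repair.} By \eqref{eq:terminal} and $\pi(i)\subseteq P$, the matrices
$\Omega^{R'}$ and $\Omega^R$ agree on $(R'\times R')\setminus(P\times P)$. With
\eqref{eq:support}, this gives $\supp(\Omega^{R'}e_j)\subseteq S_j$ for $j\in P$. By
Lemma~\ref{lem:lp}, every entry written in the loop is therefore within $\rho$ of the
corresponding entry of $\Omega^{R'}$. The loop writes all of $P\times P$. So at an
unwritten position of $R'\times R'$, neither the estimate nor the true value has changed.
Outside $R'\times R'$, both end up zero. Thus \eqref{eq:invariant} holds for $R'$.
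\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:subg} and~\ref{thm:moment}]
Write the lower bound on $\lambda$ as $Mt$. By Theorem~\ref{thm:main} and a union bound,
it suffices to show that
\begin{equation}\label{eq:tail}
\Pr(|\Sigma^n_{jk}-\Sigma_{jk}|>t)\le\delta/p^2\qquad(j,k\in[p]).
\end{equation}
Since $X=(I-B)^{-1}N$, each $Z_j=X_j/\sqrt{\Sigma_{jj}}$ is a linear combination of the
independent variables $N_l/\sigma_l$, with squared coefficients summing to $1$.

In the sub-Gaussian case, it follows that each $Z_j$ is sub-Gaussian with parameter
$\nu$. For such centered vectors, Lemma 1 of Ravikumar et al.\ \cite{RWRY} states that
\[
\Pr(|\Sigma^n_{jk}-\Sigma_{jk}|>t)\le4\exp(-nt^2/C_1^2)
\qquad\text{for }0<t<8(1+4\nu^2)s .
\]
For our $t$, the right side equals $\delta/p^2$. Our $t$ is also in the allowed range.
Indeed, Assumption~\ref{ass:finite}(ii) forces $\lambda<1/4$, and a vertex $i$ without
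parents gives $M\ge1/\Sigma_{ii}\ge1/s$. Hence $t\le\lambda/M<s/4$.

In the moment case, we use the Marcinkiewicz--Zygmund inequality
\cite[Section 10.3]{ChT} followed by Minkowski's inequality. For each $q\ge2$ there is a
constant $A_q$ such that independent centered variables $Y_l$ satisfy
\[
\Big\|\sum_lY_l\Big\|_{L^q}\le A_q\Big\|\sum_lY_l^2\Big\|_{L^{q/2}}^{1/2}
\le A_q\Big(\sum_l\|Y_l\|_{L^q}^2\Big)^{1/2}.
\]
Taking $q=4m$ gives $\|Z_j\|_{L^{4m}}\le A_{4m}K_m^{1/(4m)}$. By Cauchy--Schwarz,
$\|X_jX_k-\Sigma_{jk}\|_{L^{2m}}\le2A_{4m}^2K_m^{1/(2m)}s$. Taking $q=2m$ and summing over
the samples gives $\|\Sigma^n_{jk}-\Sigma_{jk}\|_{L^{2m}}\le C_2/\sqrt n$, with
$c_m=2A_{2m}A_{4m}^2$. Markov's inequality now gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
By \eqref{eq:diag},
$\alpha D_j\Omega^R_{jj}=1+\sum_{l\in R}(\sigma_j^2/\sigma_l^2)B_{lj}^2$. The sum is zero
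if $j$ is terminal in $R$ and positive otherwise. So Assumption~\ref{ass:pop} holds, and
the condition in the theorem is equivalent to Assumption~\ref{ass:finite}(i).
\end{proof}

\section{The Square Program}\label{app:square}

This appendix justifies Remark~\ref{rem:reading}(a) and is not used in the proofs above.
Suppose that the repair solves $\LP(j,S_j,S_j)$.

If $M$ is redefined as the maximum of $\|\Omega^S\|_1$ over \emph{all} subsets $S$, the
proof of Theorem~\ref{thm:main} still works. Indeed,
$\supp(\Omega^{R'}e_j)\subseteq S_j$ implies $\Omega^{R'}e_j=\Omega^{S_j}e_j$, so we can
apply Lemma~\ref{lem:lp} with $S=R=S_j$. With the original $M$, the following example shows
that \eqref{eq:main} fails even if its right side is multiplied by an absolute constant.

\paragraph{The model.}
Take unit noise variances, $D_j=1$, and data with $\Sigma^n=\Sigma$. Fix an integer $r>4$,
then a small $\theta>0$, then a small $\lambda>0$. The graph consists of:
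\begin{itemize}
\item a path $h_1\to\dots\to h_r$ with edge weights $1$;
\item edges $h_r\to k_l$ for $0\le l\le r$, with weights $u_0=r^{-1/2}$ and
      $u_1=\dots=u_r=1/r$;
\item edges $k_l\to y$ of weight $\theta$, and an edge $y\to z$ of weight $1/2$.
\end{itemize}
The first inequality in \eqref{eq:M} gives $M\le6$, so the right side of \eqref{eq:main} is
at most $48\lambda$. Both Assumption~\ref{ass:finite} and Assumption 2 of \cite{GH} hold as
$\lambda\to0$.

\paragraph{The initial support.}
Let $x$ be a vertex and $J$ a set with $\Omega_{J,x}=0$. Suppose that
$\Gamma=\Omega_{J^c,J}(\Omega_{J,J})^{-1}$ has $\|\Gamma\|_1<1$. We claim that every
solution $w$ of $\LP(x,[p],[p])$ vanishes on $J$. Put
$w'=w-\Omega_{[p],J}(\Omega_{J,J})^{-1}w_J$. Then $w'_J=0$, and $\|w'\|_1<\|w\|_1$ unless
$w_J=0$. The residual $q=\Sigma w'-e_x$ agrees with that of $w$ outside $J$. Moreover
$(\Omega q)_J=0$ gives $q_J=-\Gamma^\top q_{J^c}$. So $w'$ is feasible, which proves the
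claim.

Apply the claim with $J=\{z\}$ and $x\notin\{y,z\}$, where $\|\Gamma\|_1=1/2$. Apply it
again with $J=\{y,z\}$ and $x=h_l$, where $\|\Gamma\|_1=O(r\theta)$. The symmetrization
keeps these zeros, and \eqref{eq:support} holds initially. So the first round deletes $z$,
with $P=\{y\}$ and $S_y=S:=\{k_0,\dots,k_r,y\}$.

\paragraph{The repair.}
Let $Q=(\Sigma_{S,S})^{-1}$. The variables $X_{k_l}$ have covariance matrix $I+ruu^\top$,
and $ru^\top u=2$. Hence, as $\theta\to0$,
\[
Q\to Q_0=\big(I-\tfrac r3uu^\top\big)\oplus1 .
\]
On $S$, the feasible points of the square program are $w=a_y+Qq$ with
$|q|_\infty\le\lambda$. For small $\lambda$ they all have the sign pattern
$\xi=(-1,\dots,-1,1)$. The objective is then $\xi^\top w$, which is minimized at
$q=-\lambda\sign(Q\xi)$.

The entries of $Q_0\xi$ are $(\sqrt r-2)/3$ at $k_0$, $(r^{-1/2}-2)/3$ at the other $k_l$,
and $1$ at $y$. So for small $\theta$ the unique minimizer is
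$q=\lambda(-1,1,\dots,1,-1)$, for which $(Q_0q)_{k_0}=-\lambda(\sqrt r+2)/3$. For small
$\lambda$, the second round chooses $y$, the only terminal vertex. Therefore
\[
\lim_{\theta\to0}\ \lim_{\lambda\to0}\ \frac{|\Bh_{yk_0}-B_{yk_0}|}{\lambda}
=\frac{\sqrt r+2}{3},
\]
which is unbounded in $r$.

\end{document}
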